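# Cost Truncation for Robust Optimal Transport with Arbitrary Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) can be made robust to outliers by penalizing violations of its marginal constraints. Mukherjee et al. (2021) showed that a total variation penalty is equivalent to truncating the cost, and asked about other divergences. We prove an exact equivalence for every pair of $f$-divergences, on any measurable space and for any nonnegative measurable cost that vanishes on the diagonal. Each point receives an independent scalar mark, and the cost of a pair is truncated at a level set by its two marks. The result is a balanced OT problem with prescribed marginals, and its solutions yield optimal robust plans. We also prove converses. For the one-sided problem, marks can be omitted exactly for total variation, and finitely many suffice exactly for piecewise affine penalties. Probability-distributed marks and a Lipschitz transformation of the cost suffice exactly when the penalty is eventually affine or infinite.

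## 1 Introduction

Optimal transport compares two probability measures $\mu,\nu$ on a space $\mathcal X$ through
$$\mathrm{OT}_c(\mu,\nu)=\inf_\Pi\int c\,d\Pi ,$$
where $\Pi$ ranges over their couplings. Throughout, $\mathcal X$ is a measurable space and $c:\mathcal X^2\to[0,\infty]$ is measurable with $c(x,x)=0$.

A coupling has to move all the mass, so a few distant points can dominate its cost. A common remedy is to let the marginals deviate from $\mu$ and $\nu$ at a price. The relaxed problem no longer has the form that standard OT theory and solvers require. Mukherjee, Guha, Solomon, Sun and Yurochkin (2021) removed this difficulty for their robust problem, ROBOT. Their main theorem states that
$$\inf_{\rho}\big\{\mathrm{OT}_c(\rho,\nu)+\lambda\|\rho-\mu\|_1\big\}=\mathrm{OT}_{c\wedge2\lambda}(\mu,\nu)\tag{1}$$
for discrete measures, and for continuous measures when $c$ is a metric. It also converts solutions of either problem into solutions of the other. Here $\rho$ is a probability measure, $a\wedge b=\min\{a,b\}$, and $\|\sigma\|_1=|\sigma|(\mathcal X)$, as in their discrete formulation.

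Unbalanced OT is more often used with Kullback–Leibler (KL) or $\chi^2$ penalties, and those authors propose finding equivalent formulations for other divergences. We do so by letting the truncation level vary. For example, with the penalty $\lambda\chi^2$ on both marginals, the unbalanced transport cost equals
$$2\lambda+2\inf\mathbb E\big[c(X,Y)\wedge(\xi+\eta)\big].\tag{2}$$
The infimum is over couplings of $(X,\xi)\sim\mu\otimes U$ and $(Y,\eta)\sim\nu\otimes U$, where $U$ is uniform on $(-2\lambda,2\lambda)$.

The paper makes three contributions.

- We extend (1), including the recovery of optimal plans, to all $f$-divergence penalties on one or both marginals (Theorem 3.1). In general the marks carry Lebesgue measure on a half-line. An explicit condition reduces them to uniform random variables.
- We show that this condition is necessary, under mild assumptions at $r=1$. When it fails, no choice of independent random marks and no Lipschitz transformation of the cost works (Theorem 3.2).
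- For the one-sided problem, we determine when no marks or finitely many marks suffice. We also determine what is gained by allowing bounded jumps in the transformed cost (Theorem 3.3).

## 2 Problem Formulation

### 2.1 Robust OT with general divergences

An *entropy function* is a convex, lower semicontinuous $f:[0,\infty)\to[0,\infty]$ with $f(1)=0$. We write $f'$ for its right derivative on $(0,\infty)$. Where $f(s)=\infty$, we set $f'(s)=-\infty$ if $s<1$ and $f'(s)=+\infty$ if $s>1$. Then $f'$ is nondecreasing and right-continuous. Let $f'_\infty=\lim_{s\to\infty}f'(s)$. For a finite measure with Lebesgue decomposition $\rho=r\mu+\rho^\perp$, put
$$D_f(\rho|\mu)=\int f(r)\,d\mu+f'_\infty\,\rho^\perp(\mathcal X),$$
with $0\cdot\infty=0$. Let $f$ and $g$ be entropy functions.

**Formulation 1:**
$$R(\mu,\nu)=\inf_{\gamma}J(\gamma),\qquad J(\gamma)=\int c\,d\gamma+D_f(\gamma_1|\mu)+D_g(\gamma_2|\nu).$$
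Here $\gamma$ ranges over finite nonnegative measures on $\mathcal X^2$, with marginals $\gamma_1,\gamma_2$.

The problem is *one-sided* if $g=\infty$ away from $1$, which forces $\gamma_2=\nu$. ROBOT is the one-sided problem with $f(r)=\lambda|r-1|$.

**Related work.** Ma et al. (2023) and Nietert et al. (2022) develop duality and statistical theory for robust OT based on total variation (TV). The TV case is closely tied to partial transport (Caffarelli and McCann, 2010; Piccoli and Rossi, 2014; Schmitzer and Wirth, 2017). We regard its extension to non-metric costs as essentially known. Bai (2024) and Tripathi et al. (2026) reduce generalized partial transport problems to balanced OT. In the latter work the price of rejecting mass depends on the point, but remains linear in the mass.

For general divergences, Liero et al. (2018) and Savaré and Sodini (2024) lift the problem to a cone. There only weighted projections of the lifted marginals are prescribed. Auricchio et al. (2026) cap the cost to obtain an approximation that is still unbalanced. Agazzotti et al. (2026) adapt the network simplex method to the nonlinear penalties.

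Three earlier ideas underlie our constructions. Splitting a convex cost into its marginal prices is the parallel-arc device of network flows (Ahuja et al., 1993, Ch. 14). Independent heterogeneity is known to produce convex penalties in matching models (Galichon and Salanié, 2022). The rounding in Appendix C.3 is related to the unfolded graph of Kao et al. (2001). We are not aware of an earlier version of the general equivalence below or of its converses.

**An equivalent balanced formulation.** Let $f^\pm=\max\{\pm f',0\}$, and define $g^\pm$ likewise. Thus $f^+=0$ on $(0,1)$ and $f^-=0$ on $[1,\infty)$. For marks $s,t>0$, set
$$A(s)=f^-(s)\wedge g'_\infty,\qquad B(t)=g^-(t)\wedge f'_\infty,$$
$$K_{f,g}(c,s,t)=\big(c+f^+(s)+g^+(t)\big)\wedge\big(A(s)+B(t)\big).$$
For $M\in[1,\infty]$, let $\mu^M=\mu\otimes\mathrm{Leb}_{(0,M)}$ and $\nu^M=\nu\otimes\mathrm{Leb}_{(0,M)}$.

**Formulation 2:**
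$$\inf\Big\{\int K_{f,g}\big(c(x,y),s,t\big)\,d\Pi(x,s;y,t):\ \Pi\text{ has marginals }\mu^M,\ \nu^M\Big\}.$$
For finite $M$, dividing the measures by $M$ and multiplying the cost by $M$ gives an OT problem between probability measures.

### 2.2 Cost transforms

To ask whether a different construction could do better, we need a class of competitors. A *cost transform* consists of probability measures $P,Q$ on standard Borel spaces $\mathcal S,\mathcal T$, and a measurable $K:[0,\infty)\times\mathcal S\times\mathcal T\to(-\infty,\infty]$ that is bounded below. It *represents* $R$ if
$$R(\mu,\nu)=\mathrm{OT}_{K(c(x,y),s,t)}(\mu\otimes P,\nu\otimes Q)\tag{3}$$
for all finitely supported $\mu,\nu$ on $\mathcal X=\mathbb R$ with $c(x,y)=|x-y|$. Our impossibility results use only these instances. The transforms we construct work on general spaces.

A transform is *dominated* if for each $C<\infty$ there are nonnegative $a\in L^1(P)$ and $b\in L^1(Q)$ such that
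$$K(c',s,t)\le K(c,s,t)+a(s)+b(t)\qquad(0\le c,c'\le C).\tag{4}$$
It is *uniformly dominated* if $a,b$ can be taken constant. It is *Lipschitz* if (4) holds with $(a(s)+b(t))|c-c'|$ in place of $a(s)+b(t)$. The Lipschitz constant may therefore be unbounded in both the marks and $C$.

## 3 Equivalence of the formulations

**Theorem 3.1.** *Let $f,g$ be entropy functions and $C=\sup c\in[0,\infty]$. Let $M=\infty$, or let $M\in[1,\infty)$ satisfy*
$$f'(M)\ge C\wedge\sup B,\qquad g'(M)\ge C\wedge\sup A.\tag{5}$$
*Then Formulations 1 and 2 have the same value for all probability measures $\mu,\nu$. When this value is finite, any minimizer of either formulation yields a minimizer of the other by an explicit construction.*

For ROBOT, $M=1$ is allowed and $A=B=\lambda$ on $(0,1)$. Hence $K_{f,g}=c\wedge2\lambda$, which is (1). For the penalty $\lambda\,\mathrm{KL}$ on one or both sides and a bounded cost, one can take $M=e^{C/\lambda}$.

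The next theorem says that Formulation 2 gives a Lipschitz transform whenever one exists.

**Theorem 3.2.** *Assume one of the following:*

- *the problem is one-sided and $f$ is finite near $1$;*
- *$f$ and $g$ are differentiable at $1$ and vanish only there.*

*Then a Lipschitz transform represents $R$ if and only if (5) holds with $C=\infty$ for some finite $M$. In the one-sided case, this means that $f$ is affine or infinite on some half-line $(M,\infty)$.*

Thus the two-sided $\chi^2$ problem has such a representation, while the two-sided KL problem does not. In the one-sided case, the assumption on $f$ loses nothing. If it fails, a finite penalty forces $\gamma_1=\mu$, so $R=\mathrm{OT}_c$.

**Theorem 3.3.** *Consider the one-sided problem with $f$ finite near $1$.*

1. *A transform with $|\mathcal S|=|\mathcal T|=1$ represents $R$ if and only if $f(r)=\lambda_1(1-r)_++\lambda_2(r-1)_+$ for finite $\lambda_1,\lambda_2\ge0$. On probability measures, $D_f$ is then a multiple of TV.*
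2. *A transform with finite $\mathcal S,\mathcal T$ represents $R$ if and only if $f'$ takes finitely many values.*
3. *A uniformly dominated transform represents $R$ if and only if $f$ has a bounded domain or an affine asymptote. The latter means that $f'_\infty<\infty$ and $\int_1^\infty(f'_\infty-f'(s))\,ds<\infty$.*
4. *If $f'_\infty=\infty$, a dominated transform represents $R$ if and only if $f$ has a bounded domain.*

The transform for an affine asymptote satisfies (3) for all measures on Polish spaces with lower semicontinuous costs. The other transforms come from Theorem 3.1 and need no topology. The table lists some consequences.

| One-sided penalty | Representing transform |
|---|---|
| TV | no marks needed |
| Piecewise affine, finitely many pieces | finitely many marks |
| Huber | Lipschitz, infinitely many marks needed |
| Le Cam $\frac{(r-1)^2}{r+1}$, Neyman $\frac{(r-1)^2}{r}$ | uniformly dominated, never Lipschitz |
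| Squared Hellinger, Jensen–Shannon, reverse KL | none that is Lipschitz or uniformly dominated |
| KL, Pearson $\chi^2$ | none that is dominated |

### 3.1 Proof sketch

Giving $x$ the weight $r$ corresponds to using the marks $s<r$ above $x$. A used mark costs $f^+(s)$ and an unused mark costs $f^-(s)$. These prices add up to $f(r)$. A marked pair is then either transported or rejected, and $K_{f,g}$ is the price of the cheaper choice. An exchange of partners removes the marks beyond $M$. Appendix A gives the details.

For Theorem 3.2, we choose measures on the line for which $R$ equals a linear lower bound. Translating both ends of a matched pair does not change its cost, whatever $K$ is. We chain such translations across two nearly optimal couplings so that the lower bound rises while the cost stays fixed. This spoils the independence of marks and locations only on an exceptional event. When (5) fails, a very light atom can receive a very large weight, and the event becomes so rare that repairing it costs less than the gain. See Appendix B.

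The positive part of Theorem 3.3(3) rounds dual potentials to randomly shifted integer grids. This preserves their means and makes all but a finite measure of marks irrelevant. See Appendix C.

### 3.2 Recovering a robust plan

**Algorithm 1.** The input is a coupling $\Pi$ for Formulation 2.

1. Let $G=\{c(x,y)+f^+(s)+g^+(t)<A(s)+B(t)\}$ be the set of untruncated pairs.
2. Let $G_1=G^c\cap\{g'_\infty<f^-(s)\}$ and $G_2=G^c\cap\{f'_\infty<g^-(t)\}$.
3. Return $\gamma=(x,y)_\#\Pi|_G+(x,x)_\#\Pi|_{G_1}+(y,y)_\#\Pi|_{G_2}$.

For ROBOT this is, up to ties, the conversion of Mukherjee et al. If $f'_\infty=g'_\infty=\infty$, it simply discards the truncated pairs.

**Example.** Let $f(r)=g(r)=\lambda(r-1)^2$. Then $\sup A=\sup B=2\lambda=f'(2)$, so $M=2$ works for every cost. With $\xi=2\lambda(1-s)$ and $\eta=2\lambda(1-t)$,
$$K_{f,g}=f^+(s)+g^+(t)+c\wedge(\xi+\eta).$$
Since $\int_0^2f^+=\lambda$, this gives (2). For two-sided KL, the corresponding truncation level is $\lambda\log\frac1{st}$.

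## 4 Summary and discussion

Cost truncation extends to all $f$-divergences once the truncation level may depend on independent marks. The converses show when marks are needed and when they can be drawn from probability distributions.

Theorem 3.3 treats only the one-sided problem. For penalties of linear growth without an asymptote, such as squared Hellinger, we have not excluded dominated transforms that are neither Lipschitz nor uniformly dominated. We have also not studied how Formulation 2 performs numerically.

## A Proof of Theorem 3.1

Write $K=K_{f,g}$. We use two lemmas, proved in Appendix D.

**Lemma A.1.** *(a) If $\theta:(0,\infty)\to[0,1]$ is measurable with integral $r<\infty$, then*
$$f(r)\le\int_0^\infty\big[\theta f^++(1-\theta)f^-\big]\,ds,$$
*with equality for $\theta=\mathbf 1_{(0,r)}$.*

*(b) For finite measures $\rho,\sigma\ge0$, we have $D_f(\rho+\sigma|\mu)\le D_f(\rho|\mu)+f'_\infty\sigma(\mathcal X)$.*

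**Lemma A.2.** *Let $\Gamma\ge0$ be a finite measure with marginals $\Gamma_1\le\mu^M$ and $\Gamma_2\le\nu^M$. There is a coupling $\Pi\ge\Gamma$ of $\mu^M,\nu^M$, and it satisfies*
$$\int K\,d\Pi\le\int K\,d\Gamma+\int A\,d(\mu^M-\Gamma_1)+\int B\,d(\nu^M-\Gamma_2).$$

**Step 1: from Formulation 2 to Formulation 1.** Let $M\ge1$, and let $\gamma$ be the output of Algorithm 1. It is finite because $G\cup G_1\cup G_2\subset\{s<1\}\cup\{t<1\}$.

The $(x,s)$-marginal of $\Pi|_{G\cup G_1}$ has a density $\theta(x,s)\le1$ with respect to $\mu^M$. Extend it by zero to $s\ge M$. Then
$$\gamma_1=\Big(\int\theta(\cdot,s)\,ds\Big)\mu+y_\#\Pi|_{G_2}.$$
We have $f^+=0$ on $G_1$ and $f^-=0$ on $[M,\infty)$. Lemma A.1 therefore gives
$$D_f(\gamma_1|\mu)\le\int_Gf^+d\Pi+\int_{G^c\setminus G_1}f^-d\Pi+f'_\infty\Pi(G_2).$$
Symmetrically,
$$D_g(\gamma_2|\nu)\le\int_Gg^+d\Pi+\int_{G^c\setminus G_2}g^-d\Pi+g'_\infty\Pi(G_1).$$
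Also $\int c\,d\gamma=\int_Gc\,d\Pi$, since $c$ vanishes on the diagonal. Now $A=g'_\infty$ on $G_1$ and $A=f^-$ on $G^c\setminus G_1$, and similarly for $B$. Adding the three relations yields
$$J(\gamma)\le\int_G(c+f^++g^+)\,d\Pi+\int_{G^c}(A+B)\,d\Pi=\int K\,d\Pi.$$

**Step 2: from Formulation 1 to Formulation 2 with $M=\infty$.** Let $J(\gamma)<\infty$, with $\gamma_1=r\mu+\gamma_1^\perp$ and $\gamma_2=q\nu+\gamma_2^\perp$. Set $r=\infty$ on a $\mu$-null set carrying $\gamma_1^\perp$, and take $r$ finite elsewhere. Do the same for $q$.

Attach to $(x,y)$ the marks $s=r(x)U_1$ and $t=q(y)U_2$, with $U_1,U_2$ independent and uniform on $(0,1)$. Call the resulting measure $\hat\gamma$. On $\{s<\infty\}$ its $(x,s)$-marginal is $\mathbf 1_{s<r(x)}\mu^\infty$. With $f^+(\infty)=f'_\infty$ and $g^+(\infty)=g'_\infty$, the equality case of Lemma A.1(a) gives
$$J(\gamma)=\int(c+f^++g^+)\,d\hat\gamma+\int_{s\ge r(x)}f^-d\mu^\infty+\int_{t\ge q(y)}g^-d\nu^\infty.\tag{6}$$

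Let $\Gamma$ be the restriction of $\hat\gamma$ to $\{s,t<\infty\}$. Then
$$\mu^\infty-\Gamma_1=\mathbf 1_{s\ge r(x)}\mu^\infty+(x,s)_\#\hat\gamma|_{\{s<\infty=t\}}.$$
Bound $A$ by $f^-$ on the first term and by $g'_\infty=g^+(t)$ on the second. Treat $B$ symmetrically, and use $K\le c+f^++g^+$ on $\Gamma$. By (6) and Lemma A.2, there is a coupling $\Pi$ with $\int K\,d\Pi\le J(\gamma)$.

**Step 3: restricting the marks.** Let $M<\infty$ satisfy (5), and let $\Pi$ couple $\mu^\infty,\nu^\infty$ with finite cost. We build a measure $\Gamma$ to which Lemma A.2 applies with this $M$. That lemma charges nothing for unmatched marks in $[1,M)$, where $A=B=0$.

Keep the part of $\Pi$ on $\{s,t<1\}$ and discard the part on $\{s,t\ge1\}$. The parts on $\{s<1\le t\}$ and $\{t<1\le s\}$ both have mass $1-\Pi(s,t<1)$. If this mass is positive, couple the two parts by their normalized product. A point of this product consists of two pairs
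$$(x,s;y',t'),\qquad(x',s';y,t),\qquad s,t<1\le s',t'.$$
By (5), the first pair costs at least $C\wedge A(s)$ if $t'\ge M$. The second costs at least $C\wedge B(t)$ if $s'\ge M$. We distinguish two cases.

- Suppose that $t'\ge M$ and $A(s)\ge C$, or that $s'\ge M$ and $B(t)\ge C$. Replace both pairs by the single pair $(x,s;y,t)$. The old cost was at least $C$, and the new cost is at most $c(x,y)\le C$.
- Otherwise, delete each pair that has a mark $\ge M$ and keep the rest. A deleted first pair had cost at least $A(s)$, and a deleted second pair at least $B(t)$. This covers the charge in Lemma A.2.

Every endpoint is used at most once, and all remaining marks are below $M$. Lemma A.2 therefore gives a coupling of $\mu^M,\nu^M$ with cost at most $\int K\,d\Pi$.

None of the three constructions increases the objective. Hence the values agree, and minimizers are sent to minimizers. ∎

## B Proof of Theorem 3.2

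If (5) holds with $C=\infty$ and $M<\infty$, then uniform marks and the cost $MK_{f,g}$ form a Lipschitz transform. It represents $R$ by Theorem 3.1. We prove the converse, working on $\mathbb R$ with $c=|x-y|$.

### B.1 A linear lower bound

Let $I=(-f'_\infty,g'_\infty)$, and define
$$u(z)=\inf_{r\ge0}\{f(r)+rz\},\qquad v(z)=\sup_{r\ge0}\{rz-g(r)\}.$$
Both functions are finite and nondecreasing on $I$, with $u$ concave and $v$ convex. Their right derivatives $u',v'$ are right-continuous. By Fenchel's equality, for $z\in I$ the two extrema are attained at $r=u'(z)$ and $r=v'(z)$ respectively. In the one-sided case $v(z)=z$. Put
$$L(\mu,\nu)=\int u\,d\mu-\int v\,d\nu .$$

**Lemma B.1.** *Let $\mu,\nu$ be finitely supported probability measures.*

*(a) If $\phi$ is bounded, $1$-Lipschitz and takes values in $[-f'_\infty,g'_\infty]$, then $R(\mu,\nu)\ge\int u(\phi)\,d\mu-\int v(\phi)\,d\nu$.*

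*(b) If the supports lie in $I$, then $R(\mu,\nu)\ge L(\mu,\nu)$. Equality holds if some nonnegative measure on $\{x\ge y\}$ has marginals $u'\mu$ and $v'\nu$.*

The proof is in Appendix D. Call $(\mu,\nu)$ *tight* if equality holds in (b).

Suppose a transform represents $R$. Let $\Pi\ge0$ be any finite measure with marginals $\bar\mu\otimes P$ and $\bar\nu\otimes Q$, where $\bar\mu,\bar\nu$ are finitely supported in $I$. Normalizing $\Pi$ and applying (3) and (b) gives
$$\int K\,d\Pi\ge L(\bar\mu,\bar\nu).\tag{7}$$

### B.2 An exchange inequality

Suppose that points $w\le z_1<z_2$ of $I$ satisfy
$$u'(z_1)>v'(w)>u'(z_2).\tag{8}$$
Let $\mu^\circ$ be the probability measure on $\{z_1,z_2\}$ with $\int u'd\mu^\circ=v'(w)$. Then $(\mu^\circ,\delta_w)$ is tight, and $m^\circ:=\mu^\circ(\{z_1\})\in(0,1)$. Fix $h_0>0$ with $z_2+h_0\in I$, and set
$$\Delta(h)=[u(z_1+h)-u(z_1)]-[u(z_2+h)-u(z_2)].$$
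Write $\nu_h$ for the translate of $\nu$ by $h$.

**Lemma B.2.** *Let a dominated transform represent $R$. There is a nondecreasing function $\omega$, with $\omega(x)\to0$ as $x\downarrow0$, that has the following property. Let $0<h\le h_0$, let $z_0\in I$ with $z_0<z_1$, and let $0<p\le\tau\le m<1$. Put*
$$\mu=m\delta_{z_1}+(1-m)\delta_{z_2},$$
$$\mu'=p\,\delta_{z_0+h}+(m-\tau)\,\delta_{z_1+h}+(1-m+\tau-p)\,\delta_{z_2+h}.$$
*If $(\mu,\nu)$ and $(\mu',\nu_h)$ are both tight for some $\nu$, then $\Delta(h)\le\omega(p/\tau)$. For a Lipschitz transform, the conclusion can be taken to be $\Delta(h)\le h\,\omega(p/\tau)$.*

*Proof.* Take $\varepsilon$-optimal marked couplings $\Pi,\Pi',\Pi^\circ$ for the pairs $(\mu,\nu)$, $(\mu',\nu_h)$ and $(\mu^\circ,\delta_w)$. Let
$$\Sigma=\Pi+\Pi'+(\tau/m^\circ)\,\Pi^\circ .$$
The slack of $\Sigma$ in (7) is at most $(2+\tau/m^\circ)\varepsilon$. We modify $\Sigma$ in three steps.

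**Step 1: links.** Call $(i,s)\in\{0,1,2\}\times\mathcal S$ a *state* of type $i$. The target marginals of $\Pi$ and $\Pi'$ differ by a translation, so we can glue the two couplings along them. This gives a probability law $\Lambda$ of *links* $(i,s;y,t;i',s')$ such that
$$(z_i,s;\,y,t)\sim\Pi,\qquad(z_{i'}+h,s';\,y+h,t)\sim\Pi'.$$
We say that the link goes from $(i,s)$ to $(i',s')$. To *switch* it is to replace these two pairs by
$$(z_i+h,s;\,y+h,t),\qquad(z_{i'},s';\,y,t).$$
Switching preserves the cost and the target marginal. It changes the source marginal by $e(i,s)-e(i',s')$, where
$$e(i,s)=\delta_{(z_i+h,s)}-\delta_{(z_i,s)}.$$

**Step 2: a chain of links.** Start at $(1,S_0)$ with $S_0\sim P$. From the current state, draw a link from $\Lambda$ conditioned to start there, and move to its end. On arrival at type $0$, stop. On arrival at type $1$, continue. On arrival at type $2$, continue with probability $(1-m)/(1-m+\tau-p)$ and otherwise stop.

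We claim that $\tau$ times the expected counting measure of the first $n$ departure states is at most $mP$ on type $1$ and $(1-m)P$ on type $2$. This holds for $n=1$, since $\tau\le m$.

Suppose it holds for $n$. The bound is the starting marginal of $\Lambda$, so $\tau$ times the expected counting measure of the first $n$ links is at most $\Lambda$. The corresponding arrivals at types $0,1,2$ are then at most
$$pP,\qquad(m-\tau)P,\qquad(1-m+\tau-p)P.$$
Applying the continuation probabilities and adding the initial mass $\tau P$ at type $1$ proves the claim for $n+1$.

It follows that the expected number of links is at most $1/\tau$, so the chain stops almost surely. Moreover, $\tau$ times the law of its final state is at most $pP$ on type $0$ and $(\tau-p)P$ on type $2$. These bounds have total mass $\tau$, so both are equalities. In particular, the event $F$ of stopping at type $0$ has probability $p/\tau$.

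Consider $\tau$ times the expected counting measure of the links used on the event $F^c$. This measure is at most $\Lambda$, so we may switch it inside $\Sigma$. The changes telescope along each path. The source marginal therefore changes by
$$\tau\,\mathbb E\big[\mathbf 1_{F^c}\,e(1,S_0)\big]-(\tau-p)\int e(2,s)\,dP(s).$$

**Step 3: repair.** Conditioned on the source location $z_1$, the coupling $\Pi^\circ$ has source mark law $P$. Glue it to the chain through $S_0$. This gives a target mark $T$ whose law is at most $Q/m^\circ$. The part of $(\tau/m^\circ)\Pi^\circ$ at $z_1$ is $\tau$ times the law of $(z_1,S_0;w,T)$.

On the event $F$, move the source of this pair to $z_1+h$. By (4) with $C=z_1-w+h_0$, the cost rises by at most
$$\tau\,\mathbb E\big[\mathbf 1_F\,(a(S_0)+b(T))\big]\le\tau\,\omega(p/\tau),$$
where
$$\omega(x)=\inf_{N>0}\Big\{2Nx+\int(a-N)_+dP+\frac1{m^\circ}\int(b-N)_+dQ\Big\}.$$
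Integrability of $a$ and $b$ gives $\omega(x)\to0$ as $x\downarrow0$. In the Lipschitz case the cost bound has an extra factor $h$.

The total change in the source marginal is now
$$\big[\tau(\delta_{z_1+h}-\delta_{z_1})-(\tau-p)(\delta_{z_2+h}-\delta_{z_2})\big]\otimes P,$$
so (7) applies to the modified measure. Since $u$ is nondecreasing, $L$ has risen by at least $\tau\Delta(h)$. Comparing this with the rise in cost and letting $\varepsilon\to0$ proves the lemma. ∎

### B.3 Completion of the proof

Suppose a Lipschitz transform represents $R$, but no finite $M$ satisfies (5) with $C=\infty$. We may assume that $f'(s)<\sup B$ for all $s$. In the one-sided case this is automatic, and otherwise we can exchange the two sides.

Since $\sup B=(-g'(0+))\wedge f'_\infty$, it follows that $f'(s)<f'_\infty$ for all $s$, and that $g'(0+)\le-f'_\infty$. Consequently,
$$u'(z)\to\infty\ \text{ as }z\downarrow-f'_\infty,\qquad v'>0\ \text{ on }I.\tag{9}$$
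Indeed, if $s\ge1$ and $z<-f'(s)$, every minimizer of $f(r)+rz$ is at least $s$. If $z>g'(0+)$, then $r=0$ does not maximize $rz-g(r)$.

Next we arrange (8).

- In the one-sided case, $v'=1$. Since $f$ is finite near $1$, we have $u'(z_2)<1$ for large $z_2$. By (9), we can choose $w=z_1$ with $u'(z_1)>1$.
- In the other case, $0\in I$. Differentiability of $f$ at $1$ gives $u'>1$ to the left of $0$ and $u'<1$ to its right. Since $1$ is the unique minimizer of $g$, we have $v'(w)\uparrow1$ as $w\uparrow0$. Choose any $z_2>0$ in $I$, and then $w=z_1<0$ close to $0$.

Let $\omega$ be given by Lemma B.2. By (9), we can choose $z_0<w$ in $I$ such that
$$\beta:=\frac{u'(z_1)-u'(z_2)}{u'(z_0)-u'(z_2)}<\frac12,\qquad\omega(2\beta)<u'(z_1)-u'(z_2).\tag{10}$$

For small $q>0$, let $\nu=q\delta_{z_0}+(1-q)\delta_w$, and choose $m$ so that $\int u'd\mu=\int v'd\nu$. Then $(\mu,\nu)$ is tight, and $m\to m^\circ$ as $q\to0$. For small $h>0$, define $p$ and $\tau$ by
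$$p\,u'(z_0+h)=q\,v'(z_0+h),\qquad\int u'\,d\mu'=\int v'\,d\nu_h.$$
As $h\downarrow0$, right-continuity gives
$$p\to p_0:=\frac{q\,v'(z_0)}{u'(z_0)}>0,\qquad\tau\to\frac{p_0}{\beta}.$$
Fix $q$ so small that $p_0/\beta<m<1$. For all small $h$ we then have $0<p<\tau<m$ and $p/\tau<2\beta$.

The pair $(\mu',\nu_h)$ is tight by Lemma B.1(b): match $z_0+h$ with itself and send the remaining mass of $u'\mu'$ to $w+h$. Lemma B.2 now gives $\Delta(h)/h\le\omega(2\beta)$. As $h\downarrow0$, the left side tends to $u'(z_1)-u'(z_2)$, contradicting (10). ∎

## C Proof of Theorem 3.3

### C.1 Parts 1 and 2

**Sufficiency.** In part 1, Theorem 3.1 with $M=1$ gives the cost $c\wedge(\lambda_1+\lambda_2)$. In part 2, it applies with a finite $M$. The cost depends on $s$ only through $f'(s)$, and on $t$ only through $\mathbf 1_{t<1}$. Merging marks with the same values leaves the OT value unchanged, since a coupling of the merged marks can be lifted by resampling within each class.

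**Necessity.** Let $\mu_p=p\delta_0+(1-p)\delta_C$. For $p\in(0,1)$ and $q\in[0,1]$, put $r=q/p$ and $\bar r=(1-q)/(1-p)$. For real $z,\bar z\ge-f'_\infty$ with $|z-\bar z|\le C$, Lemma B.1(a) gives
$$R(\mu_p,\mu_q)\ge p\,[u(z)-rz]+(1-p)\,[u(\bar z)-\bar r\bar z].\tag{11}$$
Suppose $r,\bar r$ lie in the interior of the domain of $f$, and $C\ge|f'(r)-f'(\bar r)|$. Take $z=-f'(r)$ and $\bar z=-f'(\bar r)$. The diagonal plan attains the bound, so
$$R(\mu_p,\mu_q)=pf(r)+(1-p)f(\bar r).\tag{12}$$
Given a compact interval $E$ in the interior of the domain, we can choose $p$ small and then $C$ large so that (12) holds with $q=pr$ for all $r\in E$. Both summands are convex in $r$. Hence $f$ is affine on every subinterval of $E$ on which $r\mapsto R(\mu_p,\mu_{pr})$ is affine.

With finite mark spaces, the right side of (3) is a linear program in at most $n=4|\mathcal S||\mathcal T|$ variables, after deleting those of infinite cost. The parameter $r$ enters only its right-hand side, and does so affinely. Each basis is optimal on an interval of values of $r$, and the value is affine there. Thus $f$ has at most $2^n$ affine pieces on $E$. This bound does not depend on $E$, which proves part 2.

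With one-point mark spaces, (3) gives $K(0)=0$ and $K(C)=R(\delta_0,\delta_C)\in[0,C]$. Hence $R(\mu_p,\mu_q)=K(C)|p-q|$. The observation after (12) shows that $f=\lambda_1(1-r)_++\lambda_2(r-1)_+$ on the interior of its domain. Then (12) gives $K(C)=\lambda_1+\lambda_2$ for all large $C$.

It remains to show that the domain is $[0,\infty)$. Fix $r\ge0$ and take $p$ with $pr<1$. Apply (11) with $\bar z=0$ and $C$ large. Since $u(0)=0$,
$$u(z)-rz\le(\lambda_1+\lambda_2)|r-1|\qquad\text{for all }z\ge-f'_\infty .$$
As $u=-\infty$ below $-f'_\infty$, the Fenchel–Moreau theorem identifies the supremum of the left side with $f(r)$. So $f(r)<\infty$, which proves part 1. ∎

### C.2 Part 4 and necessity in part 3

If $f$ has a bounded domain, Theorem 3.1 supplies a uniformly dominated transform.

Suppose instead that the domain is unbounded and $f'_\infty=\infty$, and that a dominated transform represents $R$. Then $I=\mathbb R$, (9) holds, and we can arrange (8) as in B.3. Fix $h=h_0$ with $\Delta(h)>0$.

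In Lemma B.2, take $\mu=\mu^\circ$, $\tau=m=m^\circ$ and $\nu=\delta_{z_0}$, with $z_0$ very negative. Choose $p$ so that $\int u'd\mu'=1$. Both pairs are tight, and $0<p\le1/u'(z_0+h)$. As $z_0\to-\infty$ we have $p\to0$, so the lemma gives $\Delta(h)\le0$. This contradiction proves part 4.

For necessity in part 3, the remaining case is $\ell:=f'_\infty<\infty$ with $\int_1^\infty(\ell-f')=\infty$. Again (9) holds. Fix $z_2\in I$ with $u'(z_2)<1$. For $z_0$ near $-\ell$, choose $p\in(0,1)$ so that $\mu=p\delta_{z_0}+(1-p)\delta_{z_2}$ satisfies $\int u'd\mu=1$. Then $(\mu,\delta_{z_0})$ is tight.

In a nearly optimal marked coupling, move every source at $z_0$ to $z_2$ and keep the marks. Uniform domination with $C=z_2+\ell$ bounds the rise in cost by $pH$, with $H$ independent of $z_0$. By (7),
$$u(z_2)-u(z_0)\le H.$$
On the other hand, for every $r\ge1$,
$$u(z_0)\le f(r)+rz_0=r(z_0+\ell)-\ell-\int_1^r(\ell-f'(s))\,ds.$$
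Thus $u(z_0)\to-\infty$ as $z_0\downarrow-\ell$, a contradiction. ∎

### C.3 Sufficiency in part 3

Let $\mathcal X$ be Polish and $c$ lower semicontinuous. Suppose $\ell=f'_\infty<\infty$. Put $\zeta=\ell-f'\in[0,\infty]$, and suppose $\kappa=\int_1^\infty\zeta\,ds<\infty$.

**Step 1: a partial transport problem.** Let $K_0=c\wedge\zeta(s)$ for $t<1$ and $K_0=\zeta(s)$ for $t\ge1$. Direct substitution gives
$$K_{f,g}=K_0-\zeta(s)\mathbf 1_{s\ge1}+\ell\,(\mathbf 1_{t<1}-\mathbf 1_{s<1}).$$
The correction terms are integrable, so Theorem 3.1 gives $R+\kappa=\mathrm{OT}_{K_0}(\mu^\infty,\nu^\infty)$. This equals
$$V:=\inf\Big\{\int c\,d\Gamma+\int\zeta\,d(\mu^\infty-\Gamma_1):\ \Gamma\ge0,\ \Gamma_1\le\mu^\infty,\ \Gamma_2\le\nu\Big\},$$
where $\Gamma$ is a measure on pairs $(x,s;y)$. For one inequality, keep the pairs of a coupling that have $t<1$ and $c<\zeta(s)$. For the other, attach a uniform $t\in(0,1)$ to $\Gamma$, complete it as in Lemma A.2, and use $K_0\le\zeta$ on the added part.

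**Step 2: duality.** We claim that
$$V\le\sup\Big\{\int z\,d\mu^\infty-\int w\,d\nu\Big\}.\tag{13}$$
The supremum is over bounded Borel functions, with $z$ vanishing for large $s$, such that
$$0\le z(x,s)\le\zeta(s),\qquad w(y)\ge0,\qquad z(x,s)\le c(x,y)+w(y).$$

We use Kantorovich duality (Villani, 2009, Theorem 5.10(i)). For finite measures of equal mass on Polish spaces and a lower semicontinuous cost with values in $[0,\infty]$, the OT value is the supremum of $\int\varphi+\int\psi$ over bounded continuous $\varphi,\psi$ whose sum is at most the cost.

For $N\ge1$, apply this to $\mu^N+\delta_*$ and $\nu+N\delta_*$, where $*$ is an isolated point. Use the cost $c$ between ordinary points, $\zeta(s)$ from $(x,s)$ to $*$, and $0$ out of $*$. It is lower semicontinuous because $\zeta$ is nonincreasing and right-continuous. The OT value is at least $V-\int_N^\infty\zeta$.

Given feasible $\varphi,\psi$, set
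$$z=(\varphi+\psi(*))_+\mathbf 1_{s<N},\qquad w=-\psi-\varphi(*).$$
Since $\varphi(*)+\psi(*)\le0$, these are feasible in (13). Their objective is at least that of $\varphi,\psi$. Letting $N\to\infty$ proves (13).

**Step 3: rounding.** Take source marks in
$$\mathcal S_0=\{(s,\theta):s>0,\ 0\le\theta<1\wedge\zeta(s)\}$$
and target marks $\vartheta\in[0,1)$, both with Lebesgue measure. The mass $m$ of $\mathcal S_0$ is at most $1+\kappa$. Let $\tilde V$ be the value of the partial transport problem between $\mu\otimes\mathrm{Leb}_{\mathcal S_0}$ and $\nu\otimes\mathrm{Leb}_{[0,1)}$ with these prices:

- a matched pair costs $\lceil c+\vartheta-\theta\rceil$;
- an unmatched source costs $\lceil\zeta(s)-\theta\rceil$;
- an unmatched target costs nothing.

We show that $\tilde V=V$, using $\int_0^1\lceil x-\theta\rceil\,d\theta=x$ for $x\in[0,\infty]$.

Given $\Gamma$ with finite objective in $V$, attach a uniform $\theta\in[0,1)$ and set $\vartheta=(\theta-c)\bmod1$. Conditionally on $(x,s;y)$, both are uniform, and $c+\vartheta-\theta$ is a nonnegative integer with mean $c$. The rounded objective thus equals the original one. Source marks outside $\mathcal S_0$ have rejection price zero, so deleting them cannot raise it. Hence $\tilde V\le V$.

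Given $z,w$ as in (13), put $\tilde z=\lceil z-\theta\rceil$ and $\tilde w=\lceil w-\vartheta\rceil$. Monotonicity and subadditivity of the ceiling give
$$0\le\tilde z\le\lceil\zeta-\theta\rceil,\qquad\tilde w\ge0,\qquad\tilde z\le\lceil c+\vartheta-\theta\rceil+\tilde w.$$
In particular, $\tilde z=0$ outside $\mathcal S_0$. Every rounded plan therefore costs at least
$$\int\tilde z-\int\tilde w=\int z\,d\mu^\infty-\int w\,d\nu.$$
By (13), $\tilde V\ge V$.

**Step 4: the transform.** Add a source mark $*$ of mass $1$ and a target mark $*$ of mass $m$. Define
$$\tilde K(c,(s,\theta),\vartheta)=\lceil c+\vartheta-\theta\rceil,\qquad\tilde K(c,(s,\theta),*)=\lceil\zeta(s)-\theta\rceil,\qquad\tilde K(c,*,\cdot)=0.$$
The new marks can absorb all unmatched mass, so the balanced problem has value $\tilde V=R+\kappa$. Divide both mark measures by $1+m$ and set $K=(1+m)\tilde K-\kappa$. Then (3) holds, and so does (4) with $a+b=(1+m)(C+1)$. ∎

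## D Proofs of auxiliary lemmas

### D.1 Proof of Lemma A.1

Convexity, lower semicontinuity and $f(1)=0$ give
$$f(r)=\int_0^rf^+ds+\int_r^\infty f^-ds,$$
which is the equality case. For general $\theta$ and every $x\ge0$,
$$\int_x^\infty\theta\,ds\ge(r-x)_+,\qquad\int_0^x(1-\theta)\,ds\ge(x-r)_+.$$
The superlevel sets of $f^+$ are final intervals, and those of $f^-$ are initial intervals. Integrating the two inequalities over the levels proves (a). Part (b) follows from $f(r+r')\le f(r)+f'_\infty r'$. ∎

### D.2 Proof of Lemma A.2

Since $K\le A+B$, it suffices to couple the two residual measures in any way. If $M<\infty$, they have equal mass, and we use their normalized product when that mass is positive.

If $M=\infty$, each residual has infinite mass, and its mass on $\mathcal X\times(0,x)$ is finite and continuous in $x$. Cutting the mark axis into intervals therefore writes each residual as a countable sum of probability measures. Couple the $k$th summands independently and sum over $k$. ∎

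### D.3 Proof of Lemma B.1

For any plan $\gamma$, we have $\int|x-y|\,d\gamma\ge\int\phi\,d\gamma_1-\int\phi\,d\gamma_2$. Writing $\gamma_1=r\mu+\gamma_1^\perp$,
$$\int\phi\,d\gamma_1+D_f(\gamma_1|\mu)=\int(f(r)+r\phi)\,d\mu+\int(f'_\infty+\phi)\,d\gamma_1^\perp\ge\int u(\phi)\,d\mu.$$
In the same way, $D_g(\gamma_2|\nu)-\int\phi\,d\gamma_2\ge-\int v(\phi)\,d\nu$. This proves (a).

For (b), let $\phi$ be the identity clipped to the convex hull of the two supports. If $\gamma$ lives on $\{x\ge y\}$ and has marginals $u'\mu$ and $v'\nu$, then
$$J(\gamma)=\int\big[xu'(x)+f(u'(x))\big]\,d\mu-\int\big[yv'(y)-g(v'(y))\big]\,d\nu=L(\mu,\nu).\qquad∎$$
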